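\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\s}{\mathsf{s}}
\newcommand{\Hl}{\underline{H}}

\title{Minimum Differentiation Beyond Uniform Clients:\\ A Tight Factor of Two for Kohlberg's Model on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Kohlberg's model, identical facilities choose locations on a line and infinitesimal clients minimize distance plus waiting cost. For uniformly distributed clients and linear waiting costs, Feldotto, Lenzner, Molitor and Skopalik found that co-located pairs of facilities are nearly stable, which supports the principle of minimum differentiation. We determine how much of this survives without these two assumptions. For every client distribution, every continuous and strictly increasing waiting cost, and every number of facilities, there is a $2$-approximate pure subgame perfect equilibrium in which all but at most one facility are paired. For an even number of facilities, one placement works for all waiting costs at once. For every fixed waiting cost, no smaller factor holds for all distributions and all numbers of facilities, even if co-location is not required. Finally, for linear waiting costs of weight $\alpha$, our equilibria have social cost within a factor $O(1/\alpha)$ of the optimum, and this order is unavoidable in the worst case as $\alpha\to0$.
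\end{abstract}

\section{Introduction}

Where do competing firms open their stores? In the model of Hotelling~\cite{Hot} and Downs~\cite{Dow}, facilities choose points on a line and each client visits the closest one. The best-known prediction of this model is the \emph{principle of minimum differentiation}: competitors end up side by side. Kohlberg~\cite{Koh} made the clients more realistic by letting them also dislike crowded facilities. This change largely destroys the prediction, since exact equilibria become rare and the known ones contain only one co-located pair~\cite{PSV}.

Feldotto, Lenzner, Molitor and Skopalik~\cite{FLMS} recovered the prediction by assuming that a facility relocates only if this multiplies her utility by more than some factor $\rho$. They studied a placement of co-located pairs and obtained $\rho\approx1.08$ together with a low social cost. Their factor is derived analytically for four to ten facilities, and rests on a conjecture and on simulations for larger numbers.

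Their analysis needs evenly spread clients and linear waiting costs, because it solves linear equations for the borders between the facilities' markets. But populations are concentrated in towns, and queues grow nonlinearly. The client distribution is known to matter: even without waiting costs, a non-uniform density typically rules out exact equilibria with many facilities~\cite{EL}. So it is not clear whether approximate equilibria explain minimum differentiation in general or only in one special market.

In this paper we show that the explanation extends to every client distribution on the line and every continuous, strictly increasing waiting cost. The factor needed for this generality is exactly $2$.

\subsection{Related Work}

For Kohlberg's model with uniform clients, Peters et al.~\cite{PSV} found exact equilibria for four and six facilities under strong congestion. The closest work to ours is~\cite{FLMS}. Its only lower bound is $(1+\sqrt{17})/4\approx1.28$, for three facilities without waiting costs. We know of no published approximation guarantee for Kohlberg's model with general client distributions.

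Without waiting costs, Fournier~\cite{Fou} obtains factors tending to $1$ for sufficiently smooth positive densities as the number $n$ of facilities grows. Bhaskar \& Pyne~\cite{BP} study additive approximation for arbitrary bounded densities and distinct locations, and place the worst-case error between $1/(n+3)$ and $1/(n+1)$. Such an error is about as large as the average utility and gives no multiplicative guarantee. Our lower bound borrows their density proportional to $1/z$, under which a facility can capture almost all clients between her two neighbors.

Krogmann et al.~\cite{KLS} obtain $3$-approximate equilibria in a graph model where clients minimize waiting time within a fixed shopping range. They compare extreme loads with those of a congestion-free proxy game, and they use that removing a facility lowers no other load. Both ideas reappear here.

Our choice of locations builds on an idea from the theory of elections. Greenberg \& Weber~\cite{GW85} showed that for single-peaked voters and a given quota there is a set of party positions such that every party reaches the quota and no entrant does; see also~\cite{GW86}. There the number of parties cannot be chosen. Variants with a fixed number of parties are studied in~\cite{GS,Web}. Our Lemma~\ref{lem:sites} is a relative of the Greenberg--Weber theorem in which the number of positions is prescribed, the quota is free, and one border may depend on congestion. We prove it from scratch.

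\subsection{Our Contribution}

We first construct $2$-approximate equilibria. The obvious attempt, putting pairs on equally spaced quantiles, fails because a pair may be nearest to almost no clients. Instead we find sites and a quota $T$ such that every site attracts a mass of at least $T$ and no new site would attract more. For even $n$, two facilities on each site form a $2$-approximate equilibrium whatever the waiting cost is (Theorem~\ref{thm:even}). For odd $n$ the unpaired facility may be much more crowded than her neighbors, so we build her waiting cost into the choice of sites (Theorem~\ref{thm:odd}). Both theorems are proved for distributions without atoms or gaps, where they also cover the Hotelling-Downs model. For strictly increasing waiting costs they extend to all distributions (Corollary~\ref{cor:all}).

Next, we prove a matching lower bound that applies to all placements (Theorem~\ref{thm:lower}). For linear waiting costs, a single bounded positive density suffices: for every congestion weight $\alpha<1$, its best achievable factor tends to $2$ as $n$ grows. Last, we determine the order of the loss in social cost (Theorem~\ref{thm:quality}).

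Thus, once the client distribution is arbitrary, the three findings of~\cite{FLMS} change as follows.
\begin{itemize}
\item[(1)] Minimum differentiation can still be achieved, at no cost in the worst-case factor.
\item[(2)] The worst-case factor is $2$ instead of about $1.08$.
\item[(3)] The worst-case social cost ratio for linear waiting costs is $\Theta(1/\alpha)$ instead of a constant.
\end{itemize}

\section{Model and Preliminaries}

There are $n\ge2$ facilities, and a \emph{placement} is a vector $\s\in[0,1]^n$. The clients are described by a Borel probability measure $\mu$ on $[0,1]$. Each client is infinitesimal, so the mass at a single point may be split. We call $\mu$ \emph{regular} if it has no atoms and its distribution function $F$ is strictly increasing on $[0,1]$. In that case we write $Q=F^{-1}$. Every distribution with a positive density is regular.

A \emph{waiting cost} is a continuous, strictly increasing function $f\colon[0,1]\to\mathbb R$. An assignment of the clients is a decomposition $\mu=\mu_1+\dots+\mu_n$ into nonnegative measures. The \emph{load} $\ell_i=\mu_i([0,1])$ is the utility of facility $i$. A client at $z$ who uses facility $i$ pays
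\[
|z-s_i|+f(\ell_i).
\]
Up to scaling, the model of~\cite{FLMS} with weight $0<\alpha<1$ has uniform $\mu$ and $f(\ell)=\frac{\alpha}{1-\alpha}\ell$. For $\alpha=1$ locations are irrelevant. The case $\alpha=0$, which we write as $f\equiv0$, is the Hotelling-Downs model. We consider it only for regular $\mu$, with the usual rule that co-located facilities share their clients equally.

\paragraph{Client Behavior in the Subgame}
An assignment is a \emph{client equilibrium} if every $\mu_i$ is concentrated on clients for whom $i$ is a cheapest facility. As in~\cite{FLMS}, existence follows from a potential. The function
\[
\sum_i\int|z-s_i|\,d\mu_i+\sum_i\int_0^{\ell_i}f(v)\,dv
\]
is continuous on the weakly compact set of assignments. A minimizer is an equilibrium, since otherwise shifting a small mass to a cheaper facility would decrease the function.

For regular $\mu$ we always use a \emph{proper} equilibrium~\cite{PSV,FLMS}. This means that the facilities, ordered by location with ties broken as we like, serve consecutive intervals. Sorting an equilibrium in this way preserves the loads and does not increase the total distance. Every client already paid her minimum cost, so the sorted assignment is again an equilibrium. By continuity, a facility with positive load is cheapest at both endpoints of her interval.

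\paragraph{Approximate Pure Subgame Perfect Equilibrium}
By Lemma~\ref{lem:basic} below, the equilibrium loads $\ell_i(\s)$ are unique. For $\rho\ge1$, a placement $\s$, together with equilibrium play of the clients, is a \emph{$\rho$-SPE} if
\[
\ell_i(\s_{-i},w)\le\rho\,\ell_i(\s)\qquad\text{for all facilities $i$ and all } w\in[0,1].
\]
A \emph{pair} consists of two facilities at the same location. Different pairs may share a location.

\section{Analytical Results}

We begin with the properties of client equilibria that replace explicit formulas for the loads.

\begin{lemma}\label{lem:basic}
Let $f$ be a waiting cost, or let $f\equiv0$ and $\mu$ be regular.
\begin{enumerate}
\item[(a)] The equilibrium loads are unique. Adding facilities or deleting clients does not increase the load of any existing facility.
\item[(b)] If facility $i$ is removed or moves, every other facility $j$ ends up with load at most $\ell_j+\ell_i$.
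\item[(c)] Co-located facilities have equal loads. For almost every client, each facility that is at most as far away as the one she uses has at least the same load.
\item[(d)] In a $\rho$-SPE all loads lie between $1/(2\rho n)$ and $2\rho/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $f\equiv0$, parts (a) and (c) are immediate. For a waiting cost, (c) holds because a facility that is at most as far away and has a smaller load is strictly cheaper.

For (a), let $\ell$ be equilibrium loads for a set $\mathcal N$ of facilities and clients $\mu$. Let $\ell'$ be equilibrium loads for a superset of $\mathcal N$ and clients $\mu'\le\mu$. Put $S=\{i\in\mathcal N:\ell'_i>\ell_i\}$, and let $A$ be the set of points for which some member of $S$ is cheapest under $\ell'$. Passing from $\ell'$ to $\ell$ makes every member of $S$ strictly cheaper and no member of $\mathcal N\setminus S$ cheaper. So under $\ell$ all clients in $A$ use $S$. Hence
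$\sum_{i\in S}\ell'_i\le\mu'(A)\le\mu(A)\le\sum_{i\in S}\ell_i$,
which forces $S=\emptyset$. Applying this to two equilibria of the same instance gives uniqueness.

For (b), part (a) shows that removing $i$ changes the other loads by nonnegative amounts, and these sum to $\ell_i$. Reinserting $i$ increases none of them.

For (d), let $i$ move to the location of another facility $j$. After the removal of $i$, the facilities other than $j$ carry at most $1-\ell_j$, and the reinsertion does not increase this. So $i$ obtains at least $\ell_j/2$. Therefore $\ell_j\le2\rho\ell_i$ for all $i,j$, and the average load is $1/n$.
\end{proof}

\subsection{Choosing the Sites}

Let $\mu$ be regular. Given a quota $T$, the leftmost site will be $q=Q(T)$. It hosts either a pair or a single facility, and we define a number $\theta$ and a function $g$ on $[\theta,1]$ accordingly:
\begin{align*}
\text{pair type:}\quad&\theta=T, & g(\sigma)&=2Q(\sigma)-q,\\
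\text{single type:}\quad&\theta=T/2, & g(\sigma)&=\max\{q,\,2Q(\sigma)-q\}+f(\sigma)-f(T/2).
\end{align*}
The single type is used only with a strictly increasing $f$. Informally, $g(\sigma)$ is where the second site must be in order to leave mass $\sigma$ to the first.

In both types $g$ is continuous in $(T,\sigma)$ and strictly increasing in $\sigma$, and
\begin{equation}\label{eq:g}
g(\theta)=q,\qquad g\ge\max\{q,\,2Q-q\}\ge Q.
\end{equation}
So $G=g^{-1}$ is defined on $[q,1]$. For sites $q=x_0\le x_1\le\dots\le x_k\le1$, define the border between $x_j$ and a point $w\ge x_j$ by
\[
b_0(w)=Q(G(w)),\qquad b_j(w)=\frac{x_j+w}{2}\quad(j\ge1).
\]
By \eqref{eq:g} we have $b_0(w)\le(q+w)/2$, with equality for the pair type. The points $b_j(x_{j+1})$, $0\le j<k$, cut $[0,1]$ into consecutive \emph{cells} $Z_0,\dots,Z_k$. Note that $\mu(Z_0)=G(x_1)\ge\theta$.

\begin{lemma}\label{lem:sites}
For regular $\mu$, either type and every $k\ge1$, there are a quota $T\in(0,1)$ and sites $Q(T)=x_0\le\dots\le x_k\le1$ such that
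\begin{enumerate}
\item[(S1)] $\mu(Z_j)\ge T$ for $1\le j\le k$;
\item[(S2)] $\mu[x_k,1]\le T$, and $\mu\big[b_j(w),\frac{w+x_{j+1}}2\big]\le T$ whenever $0\le j<k$ and $x_j\le w\le x_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider quotas $T>0$ with $\theta+T\le1$. Extend $Q$ by $Q(\sigma)=\sigma$ for $\sigma>1$. Put $J_m=[\theta+mT,\,\theta+(m+1)T]$ and $C=2Q(\theta+T)-q$.

\medskip\noindent\emph{Step 1: A recursion.}
We construct a continuous function $H\ge\max\{q,Q\}$ on $[\theta,\infty)$ which, with $\Hl(\sigma)=\min_{\sigma'\ge\sigma}H(\sigma')$, satisfies
\begin{equation}\label{eq:H}
H=\min\{g,C\}\ \text{ on }J_0,\qquad H(\tau)=2Q(\tau)-\Hl(\tau-T)\ \text{ for }\tau\ge\theta+T.
\end{equation}
The idea is that a cell ending at $Q(\tau)$ has its site at $\Hl(\tau-T)$. The next site is then the mirror image $H(\tau)$.

Define $H$ on $J_0$ by \eqref{eq:H}. Now let $m\ge1$ and $e=\theta+mT$. Suppose that $H$ is defined, continuous and at least $\max\{q,Q\}$ on $[\theta,e]$, and that $H(e)=2Q(e)-\min_{J_{m-1}}H$. For $m=1$ this follows from \eqref{eq:g}. For $\tau\in J_m$ set
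\begin{gather*}
M(\tau)=\min_{[\tau-T,\,e]}H,\qquad N=\min_{\sigma\in J_m}\max\{Q(\sigma),\,2Q(\sigma)-M(\sigma)\},\\
H(\tau)=2Q(\tau)-\min\{M(\tau),N\}.
\end{gather*}
This agrees with the old value at $e$, because $M(e)=2Q(e)-H(e)\le Q(e)\le N$.

We claim that $\min_{J_m}H=N$. If $Q(\tau)\ge N$, then $H(\tau)\ge2Q(\tau)-N\ge N$. Otherwise $H(\tau)\ge2Q(\tau)-M(\tau)\ge N$ by the definition of $N$. At a point attaining $N$, both $Q$ and $2Q-M$ are at most $N$, so $H\le N$ there. This proves the claim, and hence
\[
H(\tau)=2Q(\tau)-\min_{[\tau-T,\,e+T]}H\qquad(\tau\in J_m).
\]
The minimum is at most $H(\tau)$, so $H(\tau)\ge Q(\tau)\ge q$. Taking $\tau=e+T$ completes the induction. The minimum is also at most $Q(\tau)$, while $H\ge Q\ge Q(\tau)$ beyond $e+T$. It therefore equals $\Hl(\tau-T)$, which proves \eqref{eq:H}.

Each step takes minima of continuous functions over compact intervals with continuously varying endpoints. So $H(\tau)$ is jointly continuous in $(T,\tau)$, and by \eqref{eq:H} so is $\Hl$. From $H\ge Q$ and \eqref{eq:H} we also get
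\begin{equation}\label{eq:sandwich}
Q(\sigma)\le\Hl(\sigma)\le Q(\sigma+T).
\end{equation}

\medskip\noindent\emph{Step 2: Chains.}
Call $\sigma$ a \emph{predecessor} of $\tau$, written $\sigma\to\tau$, if
\[
\theta\le\sigma\le\tau-T\qquad\text{and}\qquad H(\sigma)=\Hl(\sigma)=\Hl(\tau-T).
\]
Every $\tau\ge\theta+T$ has a predecessor, namely the least $\sigma$ with $\Hl(\sigma)=\Hl(\tau-T)$. Indeed, if $\sigma=\theta$, then $H(\sigma)=q=\Hl(\sigma)$. Otherwise $H$ takes values below $\Hl(\sigma)$ at points arbitrarily close to $\sigma$ on its left, and continuity gives $H(\sigma)=\Hl(\sigma)$. By \eqref{eq:sandwich}, $\sigma\to\tau$ implies $Q(\tau-T)\le Q(\sigma+T)$, so
\begin{equation}\label{eq:step}
T\le\tau-\sigma\le2T.
\end{equation}

A \emph{chain} of length $j\ge0$ to $\tau$ is a sequence $\beta_0\to\dots\to\beta_j=\tau$ with $\beta_0\in J_0$. Let $K(\tau)$ be the set of lengths of chains to $\tau$. It is finite and nonempty, and we put $\kappa(\tau)=\max K(\tau)$.

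The function $\kappa$ is nondecreasing. To see this, let $\sigma\to\tau$ and $\tau'\ge\tau$. If $\Hl(\tau'-T)=\Hl(\tau-T)$, then $\sigma\to\tau'$. Otherwise every predecessor of $\tau'$ exceeds $\sigma$, since $\Hl$ is nondecreasing. So $\tau'$ has a predecessor that is at least $\sigma$, and induction on the length of a chain to $\tau$ gives $\kappa(\tau')\ge\kappa(\tau)$.

Next we show that $K(\tau)$ is an interval of integers. It equals $\{0\}$ for $\tau<\theta+T$ and $\{0,1\}$ for $\tau=\theta+T$. For larger $\tau$ it is the union of the sets $1+K(\sigma)$ over all $\sigma\to\tau$. These sets are intervals, by induction over the blocks $J_m$. If $\sigma<\sigma'$ are two predecessors of $\tau$, then $\sigma'-T\le\sigma$ by \eqref{eq:step}. So every predecessor of $\sigma'$ is at most $\sigma$, and $\kappa(\sigma)\le\kappa(\sigma')\le\kappa(\sigma)+1$. A union of integer intervals whose maxima differ by at most one is an interval.

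\medskip\noindent\emph{Step 3: The quota.}
Let $T$ range from $1/(2k+2)$ to the value at which $\theta+T=1$. At the upper end, $0\in K(1)$. At the lower end, \eqref{eq:step} shows that a chain of length $j$ to $1$ satisfies $1\le2T(j+1)$, so $j\ge k$.

For each $j$, the set of quotas with $j\in K(1)$ is closed, by joint continuity and compactness. It is empty for $j>2k+2$. Thus the quotas with $\min K(1)\le k$ and the quotas with $\max K(1)\ge k$ form two nonempty closed sets that cover an interval. Fix a quota $T$ in their intersection. By Step~2, there is a chain $\beta_0\to\dots\to\beta_k=1$ of length exactly $k$.

\medskip\noindent\emph{Step 4: The sites.}
Put $x_0=q$ and
\[
x_j=H(\beta_{j-1})=\Hl(\beta_{j-1})=\Hl(\beta_j-T)\qquad(1\le j\le k).
\]
These points are nondecreasing. By \eqref{eq:sandwich} we have $Q(1-T)\le x_k\le1$, so $\mu[x_k,1]\le T$. For $1\le j<k$, \eqref{eq:H} gives $x_{j+1}=2Q(\beta_j)-x_j$, that is, $b_j(x_{j+1})=Q(\beta_j)$. Moreover $x_1\le g(\beta_0)$, so $b_0(x_1)\le Q(\beta_0)$. Now (S1) follows from \eqref{eq:step}.

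It remains to prove the second part of (S2). If $x_j=x_{j+1}$, the mass in question is $0$ or $T/2$. Otherwise, by continuity, we may assume $x_j<w<x_{j+1}$. Let $\tau=F(\frac{w+x_{j+1}}2)$ and suppose for a contradiction that $\tau-T>F(b_j(w))$.

For $j=0$ we then have $\tau>\theta+T\ge\beta_0$, and for $j\ge1$ we have $\tau>\beta_j\ge\theta+T$. In both cases $H(\tau)\ge\Hl(\beta_j)=x_{j+1}$, and \eqref{eq:H} yields $\Hl(\tau-T)\le w$. So there is some $\sigma\ge\theta$ with
\[
\sigma>F(b_j(w))\qquad\text{and}\qquad H(\sigma)\le w.
\]
Since $w<\Hl(\beta_j)$, we have $\sigma<\beta_j$.

If $j=0$, then $\sigma\in J_0$, $g(\sigma)>w$ and $C\ge x_1>w$. This contradicts $H(\sigma)\le w$. If $j\ge1$, then $H\ge2Q-x_j$ on $[\theta,\beta_j]$. On $J_0$ this holds because $H\ge2Q-q$, and beyond $J_0$ it follows from \eqref{eq:H} and the monotonicity of $\Hl$. Hence $H(\sigma)>2b_j(w)-x_j=w$, again a contradiction.
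\end{proof}

\noindent We record three consequences of (S2). They follow by taking $w$ at the ends of its range, and from $\mu[0,x_0]=T$ and $b_0(w)\le(q+w)/2$.
\begin{enumerate}
\item[(S3)] Every cell has mass at most $2T$, and $\mu[0,\frac{x_0+x_1}2]\le\theta+T$.
\item[(S4)] The sites and the midpoints of consecutive sites cut $[0,1]$ into pieces of mass at most $T$.
\item[(S5)] For every $w$, the clients strictly closer to $w$ than to all sites have mass at most $T$.
\end{enumerate}

\subsection{An Even Number of Facilities}

Sites of the pair type do not depend on $f$. They are nevertheless stable under congestion, because the most crowded facilities only serve clients to whom they are nearest.

\begin{theorem}\label{thm:even}
Let $\mu$ be regular and $n$ be even. There is a placement of $n/2$ pairs, depending only on $\mu$ and $n$, which is a $2$-SPE for every waiting cost and for $f\equiv0$.
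\end{theorem}

\begin{proof}
Write $n=2k+2$. Take sites of the pair type from Lemma~\ref{lem:sites} and put pair $j$ on $x_j$. For $k=0$, take $T=1/2$, $x_0=Q(1/2)$ and $Z_0=[0,1]$. Every cell has mass between $T$ and $2T$, properties (S4) and (S5) hold, and $x_j$ is a nearest site for the clients in $Z_j$.

First, every load is at least $T/2$. The facilities with smaller load form a union of pairs. By Lemma~\ref{lem:basic}(c) they serve all clients in their cells, which is a mass of at least $T$ per pair. So there are no such facilities.

Now suppose that facility $i$ moves to $w$ and obtains a load $u>2\ell_i\ge T$. All sites remain occupied. Let $S$ be the set of facilities whose new load is at least $u$. By Lemma~\ref{lem:basic}(b), the former partner of $i$ has load at most $2\ell_i$ and is not in $S$. So $S$ consists of $i$ and some number $r$ of complete pairs.

Consider a client in $Z_j$ who is served by $S$ and is not strictly closer to $w$ than to all sites. By Lemma~\ref{lem:basic}(c), the facilities at $x_j$ belong to $S$, so pair $j$ is one of the $r$ pairs. Together with (S5), this bounds the total load of $S$ by $T+2rT=|S|\,T$. But every member of $S$ has load greater than $T$, a contradiction.
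\end{proof}

\subsection{An Odd Number of Facilities}

A crowded unpaired facility can lose clients to a deviating facility even if they live nearer to the former. The function $G$ of the single type accounts for these clients. We call the unpaired facility the \emph{single} and give her the index $0$.

\begin{lemma}\label{lem:anchor}
Let $\mu$ be regular, let $f$ be a waiting cost, and let $G$ be of the single type. Consider a proper client equilibrium in which the first facility is at $q$ and has load $\ell_0$, and the second is at $y\ge q$ and has load $\ell$. If $\ell\le T/2$, then $\ell_0\le G(y)$. If $\ell\ge T/2$, then $\ell_0\ge G(y)$.
\end{lemma}

\begin{proof}
For a client at $z$, the cost of the first facility minus the cost of the second is
\[
D(z)=|z-q|-|z-y|+f(\ell_0)-f(\ell),
\]
which is nondecreasing in $z$. Let $z^*=Q(G(y))\le y$. By the definition of $g$,
\[
|z^*-q|-|z^*-y|=\max\{q,\,2z^*-q\}-y=f(T/2)-f(G(y)).
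\]
Thus $D(z^*)=\big(f(\ell_0)-f(G(y))\big)-\big(f(\ell)-f(T/2)\big)$. If $\ell\le T/2$ and $\ell_0>G(y)$, then $D(z^*)>0$, although the first facility serves clients to the right of $z^*$. If $\ell\ge T/2$ and $\ell_0<G(y)$, then $D(z^*)<0$, although the second facility serves clients to the left of $z^*$. Both are impossible.
\end{proof}

\begin{theorem}\label{thm:odd}
Let $\mu$ be regular and $n$ be odd, and let $f$ be a waiting cost or $f\equiv0$. Then there is a $2$-SPE consisting of $(n-1)/2$ pairs and one further facility.
\end{theorem}

\begin{proof}
Write $n=2k+1$, and first let $f$ be a waiting cost. Take sites of the single type from Lemma~\ref{lem:sites}. Put the single on $x_0=q$ and pair $j$ on $x_j$ for $1\le j\le k$. Among facilities at $q$, the single is ordered first. For $j\ge2$, the site $x_j$ is nearest for the clients in $Z_j$. For the clients in $Z_0\cup Z_1$, the site $x_1$ is nearest among $x_1,\dots,x_k$.

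\medskip\noindent\emph{Step 1: Every load is at least $T/2$.}
Let $S$ be the set of facilities with smaller load. Suppose that pair $1$ is in $S$. By Lemma~\ref{lem:basic}(c), the clients in $Z_0$ and in the cells of the pairs of $S$ use these pairs or the single. Lemma~\ref{lem:anchor} gives $\ell_0\le\mu(Z_0)$. So by (S1) these pairs carry at least $T$ each on average, which is impossible.

Hence pair $1$ is not in $S$. By Lemma~\ref{lem:basic}(c), $S$ serves the cells of its pairs, and it serves $[0,q]$ if it contains the single. Its total load is thus at least $|S|\,T/2$, so $S=\emptyset$.

\medskip\noindent\emph{Step 2: Deviations of paired facilities, and entry.}
We rule out two events at once. In the first, a paired facility $i$ moves to $w$ and obtains $u>2\ell_i$. In the second, an additional facility $i$ enters at $w$ and obtains $u>T$. In both events $u>T$ and all sites remain occupied. In the first event, the former partner of $i$ has load less than $u$ by Lemma~\ref{lem:basic}(b).

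Let $S$ be the set of facilities, other than the single, whose new load is at least $u$. It consists of $i$ and some number $r$ of complete pairs.

Suppose that $w\ge q$, and let $y=\min\{w,x_1\}$. If a client is served by $S$, then by Lemma~\ref{lem:basic}(c) all her nearest facilities, disregarding the single, belong to $S$. For a client to the left of $b_0(y)$, these are the facilities at $y$. But if those belong to $S$, then the single serves all of $[0,b_0(y)]$ by Lemma~\ref{lem:anchor}. So $S$ serves only clients to the right of $b_0(y)$.

Among these clients, those strictly closer to $w$ than to $x_1,\dots,x_k$ have mass at most $T$ by (S2). The other clients of $S$ lie in the cells of the $r$ pairs. (If $w<x_1$, they lie to the right of $\frac{w+x_1}2\ge b_0(x_1)$, and so outside $Z_0$.) By (S3), the total load of $S$ is at most $(2r+1)T<|S|\,u$, a contradiction.

Suppose that $w<q$. Then $i$ serves $[0,Q(u)]$, which contains clients to the right of $q$. By Lemma~\ref{lem:basic}(c), the single also has load at least $u$. Again by Lemma~\ref{lem:basic}(c), the clients of $S$ and of the single lie in $[0,\frac{x_0+x_1}2]$ or in the cells of the $r$ pairs. Now (S3) gives $(2r+2)u\le\frac32T+2rT$, a contradiction.

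\medskip\noindent\emph{Step 3: Deviations of the single.}
Suppose that the single moves to $w$ and obtains $u>2\ell_0\ge T$. The same placement arises if an additional facility enters at $w$ and the single is then removed. So Step~2 and Lemma~\ref{lem:basic}(a),(b) give $u\le T+\ell_0$, and therefore $\ell_0<T$.

Let $\ell_1$ and $\ell'_1$ be the load of a member of pair $1$ before and after the move. Before the move, pair $1$ is cheapest at the point $Q(\ell_0)<q$, so
\begin{equation}\label{eq:gap}
x_1-q\le f(\ell_0)-f(\ell_1).
\end{equation}
In particular $\ell_1\le\ell_0$, and Lemma~\ref{lem:basic}(b) gives $\ell'_1\le2\ell_0<u$.

Suppose that $w\ge x_1$. The facilities with new load at least $u$ are the single and some $r$ pairs. None of them is located at $x_1$. By Lemma~\ref{lem:basic}(c), their clients lie in the cells of these pairs or are strictly closer to $w$ than to all sites. So (S3) and (S5) give $(2r+1)u\le(2r+1)T$, a contradiction.

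Suppose that $w<x_1$. The pairs are now in equilibrium among themselves on $[Q(u),1]$ instead of on the larger interval $[Q(\ell_0),1]$. Hence $\ell'_1\le\ell_1$ by Lemma~\ref{lem:basic}(a). The single is cheapest at $z=Q(u)>q$, so
\[
|z-w|+f(u)\le|z-x_1|+f(\ell'_1).
\]
Since $u>\ell'_1$, this forces $z<x_1$. With \eqref{eq:gap} we obtain $f(u)-f(\ell'_1)<x_1-q\le f(\ell_0)-f(\ell_1)$. This contradicts $u>\ell_0$ and $\ell'_1\le\ell_1$.

\medskip\noindent\emph{The case $f\equiv0$.}
Take sites of the pair type, but put only one facility on $x_0$. Every load is at least $T/2$. A facility that moves or enters while all sites stay occupied by others obtains at most $T$. Off the sites this is (S5), and on a site she shares a mass of at most $2T$ by (S4). It remains to consider a facility that is alone at $x_0$. She has load $\ell_0\ge T$ and, as in Step~3, obtains at most $T+\ell_0\le2\ell_0$ by moving.
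\end{proof}

\noindent A limit argument removes the regularity assumption.

\begin{corollary}\label{cor:all}
For every client distribution $\mu$, every waiting cost and every $n\ge2$, there is a $2$-SPE in which all but at most one facility are paired. For even $n$, one placement works for all waiting costs.
\end{corollary}

\begin{proof}
The loads depend continuously on $(\mu,\s)$, with the weak topology on $\mu$. Indeed, along a convergent sequence of instances, every subsequence of client equilibria has a weakly convergent subsequence. The equilibrium conditions
\[
\int\Big(|z-s_i|+f(\ell_i)-\min_j\big(|z-s_j|+f(\ell_j)\big)\Big)\,d\mu_i=0
\]
pass to the limit, because the integrands converge uniformly. The limit loads are unique by Lemma~\ref{lem:basic}(a).

Now approximate $\mu$ weakly by regular distributions, and take a convergent subsequence of the placements from Theorem~\ref{thm:even} or~\ref{thm:odd}. Pairs remain pairs, and each inequality in the definition of a $2$-SPE is preserved. For even $n$ the sequence does not depend on $f$.
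\end{proof}

\subsection{A Matching Lower Bound}

Under a density proportional to $1/z$, every facility can capture almost both of her adjacent gaps, whereas the facilities own only one gap each on average. Waiting costs destroy this effect at small distances. We therefore use the density only on a thinly populated stretch of the market, where distances dominate waiting costs.

\begin{lemma}\label{lem:gadget}
Let $f$ be a waiting cost or $f\equiv0$, and let $r,L>0$. Let $\mu$ be regular, and suppose that on an interval $A=[o+r,\,o+2^Lr]\subseteq[0,1]$ it has total mass $m$ and density proportional to $1/(z-o)$. If $n\ge8$ and $f(8/n)-f(0)<r$, then every $\rho$-SPE satisfies
\[
\rho\ge2-\frac{8nm}{L}-\frac{20}{nm}.
\]
\end{lemma}

\begin{proof}
Shift coordinates so that $o=0$. Every interval $[x,2x]\subseteq A$ has mass $\eta=m/L$. We may assume $\rho<2$, $\eta<1/(8n)$ and $m>10/n$, since otherwise the bound is trivial. By Lemma~\ref{lem:basic}(d), all loads lie between $1/(4n)$ and $4/n$.

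Let $[x,y]\subseteq A$, and suppose that $(x,y)$ contains no facility other than possibly $i$. We claim that
\begin{equation}\label{eq:dev}
\mu[x,y]\le\rho\,\ell_i+2\eta.
\end{equation}
This is clear if $y\le4x$. Otherwise let $i$ move to $2x$. Her new load is at most $\rho\ell_i\le8/n$, so her waiting cost exceeds that of any other facility by less than $r$. Every client in $[2x,y/2]$ is closer to her than to any other facility by at least $x\ge r$. So she serves all of these clients, which proves \eqref{eq:dev}.

Applying \eqref{eq:dev} to a least loaded facility shows that every open subinterval of $A$ without a facility has mass less than $3/n$. Hence there are facilities at points $x',y'\in A$ with $\mu[x',y']\ge m-6/n$. The interval $I=[2x',y'/2]$ has mass at least $m-7/n>3/n$, so it contains facilities. Number them $1,\dots,h$ in the order of their locations $z_1\le\dots\le z_h$, and let $z_0$ and $z_{h+1}$ be the endpoints of $I$.

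A client outside $[x',y']$ saves a distance of at least $r$ by going to $x'$ or $y'$ rather than into $I$. So the facilities in $I$ serve only clients in $A$, and $\sum_{i=1}^h\ell_i\le m$. We now sum \eqref{eq:dev} over the intervals $[z_{i-1},z_{i+1}]$ and use $2\eta\le8n\eta\,\ell_i$:
\[
(\rho+8n\eta)\,m\ \ge\ \sum_{i=1}^h\mu[z_{i-1},z_{i+1}]\ =\ 2\mu(I)-\mu[z_0,z_1]-\mu[z_h,z_{h+1}]\ \ge\ 2m-\frac{20}n .
\]
Dividing by $m$ gives the bound.
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] Let $f$ be a waiting cost or $f\equiv0$, and let $0<\varepsilon<1$. For every sufficiently large $n$ there is a positive client density for which no $(2-\varepsilon)$-SPE exists.
\item[(b)] There is one bounded positive client density with the following property. For every $\alpha\in[0,1)$ and all $n\ge n_0(\alpha)$, every $\rho$-SPE for $f(\ell)=\frac\alpha{1-\alpha}\ell$ satisfies
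\[
\rho\ge2-\frac{51}{\sqrt{\lfloor\log_2n\rfloor}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose $L$ with $28/\sqrt L<\varepsilon$. Take $o=0$, $r=2^{-L}$ and $m=\sqrt L/n$, and spread the remaining mass uniformly on $[0,r]$. Since $f$ is continuous, Lemma~\ref{lem:gadget} applies for large $n$ and gives $\rho\ge2-28/\sqrt L$.

For (b), use one interval $A_\nu$ for each integer $\nu\ge2$, with
\[
o=\frac1{\nu+1},\qquad L=\frac\nu2,\qquad r=\frac{2^{-\nu/2}}{\nu(\nu+1)},\qquad m=2^{-\nu}\sqrt L.
\]
The intervals $A_\nu\subseteq(\frac1{\nu+1},\frac1\nu]$ are disjoint, and their masses sum to at most $\sum_{\nu\ge2}\nu2^{-\nu-1}=3/4$. Spread the remaining mass uniformly on the rest of $[0,1]$. The density on $A_\nu$ is at most $m/(Lr\ln2)$, which tends to $0$, so the density is bounded.

Given $n$, let $\nu=\lfloor\log_2n\rfloor$. For large $n$ we have $f(8/n)\le\frac{8\alpha}{1-\alpha}2^{-\nu}<r$. Since $\sqrt L\le nm<2\sqrt L$, Lemma~\ref{lem:gadget} gives $\rho\ge2-36/\sqrt L\ge2-51/\sqrt\nu$.
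\end{proof}

\subsection{Quality of the Equilibria}

For linear waiting costs we use the social cost of~\cite{FLMS},
\[
SC=(1-\alpha)\sum_i\int|z-s_i|\,d\mu_i+\alpha\sum_i\ell_i^2,
\]
and write $\mathrm{opt}$ for its minimum over all placements and assignments. For uniform clients, the paired placements of~\cite{FLMS} are within a constant factor of $\mathrm{opt}$ for all $\alpha$. For general distributions, no fixed approximation factor allows such a guarantee.

\begin{theorem}\label{thm:quality}
Let $0<\alpha<1$ and $n\ge2$. For every client distribution, the $2$-SPE constructed in Corollary~\ref{cor:all} satisfies $SC/\mathrm{opt}\le2+2/\alpha$. Conversely, for every $\rho\ge1$ there is a client distribution for which every $\rho$-SPE satisfies $SC/\mathrm{opt}\ge\frac{1-\alpha}{12\rho\alpha}$.
\end{theorem}

\begin{proof}
Let $\mu$ be regular. All loads in our placements are at least $T/2$, so $T\le2/n$. In each piece from (S4), the distance to the nearest site is at most the length of the piece. So the average distance to the nearest site is at most $T$. No client pays more than she would at her nearest facility, and all loads are at most $4/n$ by Lemma~\ref{lem:basic}(d). Hence
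\[
SC\le\frac{2(1-\alpha)+4\alpha}{n}.
\]
This bound passes to the limit in Corollary~\ref{cor:all}. Since $\sum_i\ell_i^2\ge1/n$ for every assignment, we have $\mathrm{opt}\ge\alpha/n$, and the upper bound follows.

For the lower bound, put mass $\delta=1/(4\rho n)$ at $1$ and the rest at $0$. Placing one facility at $1$ and the others at $0$ shows that $\mathrm{opt}\le\alpha\big(\delta^2+\frac1{n-1}\big)\le3\alpha/n$. In a $\rho$-SPE every load exceeds $\delta$ by Lemma~\ref{lem:basic}(d). So a facility that serves clients at $1$ also serves clients at $0$. The equilibrium costs of a client at $0$ and a client at $1$ therefore sum to at least $1-\alpha$. Both points have mass at least $\delta$, so $SC\ge\delta(1-\alpha)$.
\end{proof}

\section{Conclusion}

Facilities that relocate only to more than double their utility can be kept in pairs, with one exception for odd $n$, under every client distribution on the line and every continuous, strictly increasing waiting cost. No smaller tolerance guarantees a stable placement of any kind. So the qualitative conclusion of Feldotto et al.~\cite{FLMS} is robust, while their small constants depend on the uniform distribution. Our lower bound is asymptotic in $n$, and the exact worst-case factor for a fixed number of facilities remains open. We also do not know whether the placement for odd $n$ can be made independent of the waiting cost, or whether the sites of Lemma~\ref{lem:sites} can be computed efficiently.

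\end{document}
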